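# Graph Filters and Neural Networks on Sampled Manifolds: Exact Convergence Rates and the Price of Discriminability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast filters and neural networks on a geometric graph approach their limits on the underlying manifold. The graph joins $n$ samples of a smooth closed $d$-dimensional manifold at length scale $\sqrt\epsilon$. For all small bandwidths above the connectivity threshold, the root mean square error is of order
$$\epsilon+\frac1{n\epsilon^{d/2}}+\frac1{\sqrt n},$$
with an extra factor $\sqrt{\log(1/\epsilon)}$ in the last term when $d=2$. The upper bound holds for every square-integrable input and needs no eigengap. We prove a matching lower bound in every dimension. For $d\ge3$ the best bandwidth gives the rate $n^{-2/(d+2)}$. Eigenvalues and eigenvectors also converge at this rate, which improves on the known rate $n^{-2/(d+4)}$. The lower bound is proportional to the slope of the frequency response, which proves that discriminability costs accuracy.

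## I. Introduction

A point cloud is usually processed by joining nearby points and running a graph filter or a graph neural network (GNN) on the resulting graph. If the points come from a manifold, the computation approximates a manifold filter or a manifold neural network (MNN). The approximation error determines how many points and edges are needed, and whether a trained network can be moved to another sample.

Wang, Ruiz and Ribeiro [1] bounded this error by a multiple of $\sqrt\epsilon+\sqrt{\log n/n}$. Their filters are Lipschitz and nearly constant on clusters of eigenvalues, a property called the frequency difference threshold (FDT) condition. On Gaussian graphs they require $\epsilon>n^{-1/(d+4)}$ and obtain the rate $n^{-1/(2d+8)}$. From the constants in this bound they infer a trade-off between approximation and discriminability. An upper bound leaves open both the true rate and whether such a trade-off is necessary. We settle both questions.

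**Contributions.** Let $k=n\epsilon^{d/2}$, the order of the number of neighbors of a node. We prove that the error of a filter is at most of order $\epsilon+1/k+n^{-1/2}$, with the logarithmic correction for $d=2$, whenever $k\ge C_0\log n$ (Theorem 1). We show that this order is attained on every manifold, for every admissible kernel and every admissible bandwidth tending to zero (Theorem 2). The upper bound extends to GNNs (Theorem 3) and to the Laplacian spectrum (Proposition 2). All upper bounds follow from an operator norm estimate for the resolvent of the graph Laplacian (Proposition 1).

**Related Works.** Levie et al. [2] bound the transferability error of filters by the consistency error of the Laplacian on bandlimited signals. For such signals, Chew, Needell and Perlmutter [3] prove the rate $n^{-2/(d+6)}$ for MNNs. Sparse graphs and nonuniform densities are treated in [4], [5]. Cheng and Wu [6] obtain $n^{-2/(d+6)}$ for the heat semigroup on bounded signals, in the uniform norm. We omit logarithms from these rates.

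For eigenpairs, the rate $n^{-1/(d+4)}$ of Calder and García Trillos [7] has been improved several times. The closest work to ours is by García Trillos, Li and Venkatraman [8]. They prove an error $\epsilon\log(1/\epsilon)$ when $n\epsilon^{d/2+2}\gtrsim\log n$, and hence the rate $n^{-2/(d+4)}$. They also prove a minimax lower bound of that order. It concerns the $H^1$ norm and $C^2$ densities, so it does not conflict with our $L^2$ results for smooth densities.

Fluctuations of eigenvalues in the same bandwidth range are studied in [9], [10]. The authors of [9] anticipate a larger bias near the connectivity threshold. Chaubet and Divol [11] construct minimax estimators when the manifold is known. Armstrong and Venkatraman [12] treat Euclidean Poisson clouds of fixed mean degree. They obtain the rate $n^{-1/d}$, with a factor $\sqrt{\log n}$ for $d=2$, toward a homogenized operator whose coefficient depends on the degree.

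Our proofs borrow several ideas. Measuring the consistency error in a negative norm comes from [8]. The identity that squares this error is a form of the Aubin–Nitsche and Strang arguments for finite elements [13]. Comparing resolvents through an identification map follows Post [14], and Lemma 2 adapts the interpolation arguments of [15], [16]. We also use a maximal function of Peetre type, an inequality of Pinelis [17], and a theorem of Potapov and Sukochev [18].

**Organization.** Section II fixes the architectures. Section III defines the graphs and states the resolvent and spectral estimates. Section IV contains the results on filters and networks, and Section V interprets them. Section VI concludes. All proofs are in the Appendix.

## II. Preliminary Definitions

### A. Graph Filters and Graph Neural Networks

Signals on a graph with $n$ nodes carry the inner product $\langle\mathbf u,\mathbf v\rangle_n=n^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|_n$. For a random signal we write $\|\mathbf u\|_{\rm ms}=(\mathbb E\|\mathbf u\|_n^2)^{1/2}$.

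Given a graph Laplacian $\mathbf L$ and a bounded frequency response $h:[0,\infty)\to\mathbb R$, the filter $h(\mathbf L)$ is defined by the spectral theorem. A GNN with $L$ layers computes
$$\mathbf x_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}h_l^{pq}(\mathbf L)\,\mathbf x_{l-1}^q\Big),\qquad 1\le p\le F_l,\tag{1}$$
where $\sigma$ acts entrywise. We denote its output by $\Phi(\mathbf H,\mathbf L,\mathbf x)$, where $\mathbf H$ collects the responses.

### B. Manifold Filters and Manifold Neural Networks

Let $\mathcal M\subset\mathbb R^{\mathsf N}$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. Let $\mu$ be a probability measure on $\mathcal M$ with a smooth positive density $\rho$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and set
$$\mathcal Lu=-\rho^{-1}\operatorname{div}(\rho^2\nabla u).\tag{2}$$
Under uniform sampling, as in [1], this is the Laplace–Beltrami operator divided by the volume.

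Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $\mathcal L$, with orthonormal eigenfunctions $\phi_i$, and put $\tau_i=(1+\lambda_i)^{-1}$. The norms $\|u\|_{H^s}=\|(1+\mathcal L)^{s/2}u\|$ are equivalent to the usual Sobolev norms. We use the standard local Weyl bound
$$\sum_{1+\lambda_j\le\Lambda}\phi_j(x)^2\le C\Lambda^{d/2}\qquad(x\in\mathcal M,\ \Lambda\ge1).\tag{3}$$

The manifold filter is $h(\mathcal L)f=\sum_ih(\lambda_i)\langle f,\phi_i\rangle\phi_i$. Replacing $\mathbf L$ by $\mathcal L$ in (1) defines the MNN $\Phi(\mathbf H,\mathcal L,f)$.

## III. Geometric Graphs and Resolvent Convergence

Draw $x_1,\dots,x_n$ independently from $\mu$, and let $\mathbf P_nf=(f(x_i))_{i\le n}$. The graph Laplacian is defined by
$$w(x,y)=\epsilon^{-d/2-1}\kappa\big(|x-y|/\sqrt\epsilon\big),\tag{4}$$
$$[\mathbf L_n\mathbf u]_i=\frac1n\sum_jw(x_i,x_j)(u_i-u_j).\tag{5}$$

**Assumption 1** (Kernel). The function $\kappa\ge0$ is measurable, is bounded below by a positive constant near $0$, and satisfies $\sup_se^s\kappa(s)<\infty$. It is normalized by $\int_{\mathbb R^d}\kappa(|z|)z_1^2\,dz=2$.

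Up to normalization, this includes both kernels of [1]: the Gaussian, which gives dense graphs, and the indicator of $[0,1]$, which gives sparse ones.

**Assumption 2** (Bandwidth). We have $n\ge2$, $\epsilon\le\epsilon_0$ and $k:=n\epsilon^{d/2}\ge C_0\log n$.

Both assumptions hold throughout. Here $\epsilon_0$ is small and $C_0$ is large. These two constants, like $c_0$ and $\Lambda_0$ below, depend only on $\mathcal M,\rho,\kappa$. The generic positive constants $c,C$ may also depend on the exponents $\beta,s$ of Theorem 1.

Let $\ell=\log(1/\epsilon)$ if $d=2$ and $\ell=1$ otherwise. Define
$$\Delta_n(t)=\epsilon+\frac t{n\epsilon^{d/2}}+\sqrt{\frac{t\ell}n},\qquad\Delta_n=\Delta_n(1).\tag{6}$$
The confidence parameter $t$ always lies in $[1,c_0k]$. We take $C_0$ large enough that $t=3\log n$ is allowed.

### A. Resolvent Convergence

Write $\mathbf R_n=(1+\mathbf L_n)^{-1}$ and $\mathcal R=(1+\mathcal L)^{-1}$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{\phi_j:1+\lambda_j\le1/\epsilon\}$. Put $\mathbf J=\mathbf P_n\Pi$, and let $\mathbf J^*$ be its adjoint.

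**Proposition 1.** With probability at least $1-Ce^{-t}$,
$$\|\mathbf R_n-\mathbf J\mathcal R\mathbf J^*\|_{\rm op}\le C\Delta_n(t).\tag{7}$$
Moreover, for every $f\in L^2(\mu)$,
$$\|\mathbf R_n\mathbf P_nf-\mathbf P_n\mathcal Rf\|_{\rm ms}\le C\Delta_n\|f\|.\tag{8}$$

*Proof.* See Appendix C. ∎

On a smooth function, $\mathbf L_n$ has pointwise fluctuations of order $(k\epsilon)^{-1/2}$, which need not tend to zero under Assumption 2. The proof shows that they cause an error of only $k^{-1/2}$ in the energy norm, and that this error enters (7) squared.

### B. Spectral Convergence

Let $\lambda_{1,n}\le\dots\le\lambda_{n,n}$ be the eigenvalues of $\mathbf L_n$, with orthonormal eigenvectors $\boldsymbol\phi_{j,n}$. Put $\theta_i=\min\{|\tau_j-\tau_i|:\lambda_j\ne\lambda_i\}$.

**Proposition 2.** With probability at least $1-Ce^{-t}$,
$$\max_{i\le n}\Big|\frac1{1+\lambda_{i,n}}-\frac1{1+\lambda_i}\Big|\le C\Delta_n(t).\tag{9}$$
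For each $i$, with probability at least $1-Ce^{-t}$, the $\|\cdot\|_n$-distance from $\mathbf P_n\phi_i$ to $\operatorname{span}\{\boldsymbol\phi_{j,n}:\lambda_j=\lambda_i\}$ is at most $C\Delta_n(t)\|\phi_i\|_\infty/\theta_i$.

*Proof.* See Appendix D. ∎

The results on filters do not use Proposition 2, which is why they contain no eigengap.

## IV. Geometric GNN Convergence

### A. Convergence of Geometric Graph Filters

We study the error
$$\mathbf e_n(h,f)=h(\mathbf L_n)\mathbf P_nf-\mathbf P_nh(\mathcal L)f.\tag{10}$$

**Definition 1.** A response $h$ is *$(A_h,\beta)$-Lipschitz* if it is Lipschitz and $|h'(\lambda)|\le A_h(1+\lambda)^{-\beta}$ almost everywhere.

The diffusion filters $\sum_{j=0}^{K-1}h_je^{-j\lambda}$ of [1] have this property for every $\beta$, with a suitable $A_h$. The response need not vanish at infinity.

**Theorem 1** (Convergence of filters on dense and sparse graphs).

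(a) If $h$ is $(A_h,\beta)$-Lipschitz with $\beta>2$, then for every $f\in L^2(\mu)$,
$$\|\mathbf e_n(h,f)\|_{\rm ms}\le CA_h\Delta_n\|f\|.$$

(b) If $h$ is $A_h$-Lipschitz and $|h|\le A_h$, then for every $f\in H^s$ with $s>4$,
$$\|\mathbf e_n(h,f)\|_{\rm ms}\le CA_h\Delta_n\|f\|_{H^s}.$$

(c) Let $f\in L^\infty(\mu)$ and $\beta>3+d/4$. With probability at least $1-Ce^{-t}$, simultaneously for all $(A_h,\beta)$-Lipschitz responses,
$$\|\mathbf e_n(h,f)\|_n\le CA_h\Delta_n(t)\|f\|_\infty.$$

*Proof.* See Appendix E. ∎

The choice $\epsilon=n^{-2/(d+2)}$ minimizes $\Delta_n$ up to a constant. It gives $n^{-1/2}$ for $d=1$, $\sqrt{\log n/n}$ for $d=2$, and $n^{-2/(d+2)}$ for $d\ge3$. Since (c) is uniform in $h$, it covers responses learned from the same sample.

**Remark 1.** Suppose $h$ is $A_h$-Lipschitz and varies by at most $\gamma$ on $[\Lambda,\infty)$, which is how the FDT condition controls high frequencies in [1]. Then $h$ is uniformly within $\gamma$ of the response $h(\min(\lambda,\Lambda))$, to which (a) applies with $\beta=3$. Hence
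$$\|\mathbf e_n(h,f)\|_{\rm ms}\le\big(CA_h(1+\Lambda)^3\Delta_n+2\gamma\big)\|f\|.$$
No grouping of the eigenvalues below $\Lambda$ is needed.

### B. A Matching Lower Bound

**Theorem 2** (Exactness of the rate). Fix $i$ with $\lambda_i\ge\Lambda_0$, and let $\epsilon=\epsilon(n)\to0$ satisfy Assumption 2.

(a) Let $h$ be bounded, measurable, and $C^2$ near $\lambda_i$. For all sufficiently large $n$,
$$\|\mathbf e_n(h,\phi_i)\|_{\rm ms}\ge c\,|h'(\lambda_i)|\Big(\lambda_i^2\,\epsilon+\frac{\lambda_i}{n\epsilon^{d/2}}\Big).\tag{11}$$
The constant $c$ does not depend on $i$ or $h$, although the threshold for $n$ does.

(b) Let $h(\lambda)=e^{-\lambda}$. There is $c_i>0$ such that, for all sufficiently large $n$,
$$c_i\Delta_n\le\|\mathbf e_n(h,\phi_i)\|_{\rm ms}\le C\Delta_n.$$

*Proof.* See Appendix F. ∎

The rate therefore cannot be improved even for one diffusion step applied to one eigenfunction.

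### C. Convergence of Geometric GNNs

**Theorem 3.** Suppose that $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$. Suppose every response in $\mathbf H$ is deterministic, bounded by $1$ in absolute value, and $(A_h,\beta)$-Lipschitz with $\beta>2$. Let $F_0=F_L=1$ and $F_l=F$ otherwise. Then for every $f\in L^2(\mu)$,
$$\|\Phi(\mathbf H,\mathbf L_n,\mathbf P_nf)-\mathbf P_n\Phi(\mathbf H,\mathcal L,f)\|_{\rm ms}\le CLF^{L-1}A_h\Delta_n\|f\|.$$

*Proof.* See Appendix G. ∎

A ReLU does not preserve smoothness or bandlimitedness. It does preserve $L^2$, which is all that Theorem 1(a) asks of the hidden features.

### D. From Convergence to Transferability

**Corollary 1.** Let $n_1\le n_2$. Build graphs on $x_1,\dots,x_{n_1}$ and on $x_1,\dots,x_{n_2}$, each with its own admissible kernel and bandwidth. Under the hypotheses of Theorem 3, the two GNN outputs differ on their $n_1$ common nodes by at most $CLF^{L-1}A_h(\Delta_{n_1}+\Delta_{n_2})\|f\|$ in $\|\cdot\|_{\rm ms}$.

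*Proof.* See Appendix G. ∎

## V. Discussions

**Approximation vs. discriminability.** Separating nearby frequencies requires a steep response, and (11) shows that the error grows at least in proportion to the slope. Suppose a bounded $C^2$ response satisfies $\|\mathbf e_n(h,f)\|_{\rm ms}\le K\Delta_n\|f\|$ for all $f$ and all admissible $n,\epsilon$. Applying (11) along a sequence with $\Delta_n\le2\epsilon$ gives $|h'(\lambda_i)|\le CK\lambda_i^{-2}$ for all $\lambda_i\ge\Lambda_0$. So Theorem 1(a) holds for $\beta>2$ and fails for $\beta<2$. We do not decide the case $\beta=2$.

**Dense graphs vs. sparse graphs.** The rate depends on $n$ and $\epsilon$ but not on the kernel. A complete Gaussian graph is therefore no more accurate in order than a radius graph. For $d\ge3$ the best degree is of order $n^{2/(d+2)}$. Graphs of degree of order $\log n$ are still consistent, but their error is of order $1/\log n$.

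**Graph filters vs. GNNs.** Depth and nonlinearity change only the constant in the upper bound. Taking $L=1$ and $\sigma$ equal to the identity shows that the rate in Theorem 3 is exact over its class of networks. We do not address the hypothesis of [1] that nonlinearities restore discriminability.

**Scope.** The lower bounds concern the Laplacian (5) and are not minimax bounds over all estimators. We do not treat boundaries, rough densities, bounded degrees, or the stronger norms of [6] and [8].

## VI. Conclusions

The error of a geometric graph filter consists of a smoothing bias $\epsilon$, a bias of the order of the inverse degree, and a sampling fluctuation. Their sum is an upper bound for filters, neural networks and spectra at all small bandwidths above the connectivity threshold, and it is attained by the heat filter. This identifies the best bandwidth, and also the critical decay of the slope of a filter that keeps the full rate on all inputs.

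## Appendix

### A. Notation and Auxiliary Lemmas

Write $r=\sqrt\epsilon$, so that $k=nr^d$, and write $\mathbf P=\mathbf P_n$. Let $\mu_n$ be the empirical measure. Norms $L^p$ refer to $\mu$ unless stated otherwise. Balls refer to the geodesic distance, which is comparable to $|x-y|$.

Set $\zeta(x,y)=1+\operatorname{dist}(x,y)/r$ and $\omega=r^{-d}\zeta^{-d-1}$. For every fixed $m$,
$$\zeta(x,z)\le\zeta(x,y)\zeta(y,z),\qquad r^2w\zeta^m\le C_m\omega,\qquad\int\omega(x,y)\,d\mu(y)\le C.\tag{12}$$
Let $\vartheta=\ell$ if $d\le2$ and $\vartheta=r^{2-d}$ if $d\ge3$. Since $r\sqrt{t/k}\le r^2+t/k$,
$$r^2/k\le\vartheta/n,\qquad\sqrt{t\vartheta/n}\le\Delta_n(t).\tag{13}$$
Put $q=2d+2$ and $q_*=2+2/d$. Then $H^1\subset L^{q_*}$, and the exponent $q'$ conjugate to $q$ satisfies $1/q'=1/2+1/q_*$. The definition of $V$ gives, for $s,l\ge0$,
$$\|u\|_{H^{s+l}}\le r^{-l}\|u\|_{H^s}\quad(u\in V),\qquad\|(1-\Pi)v\|\le r^s\|v\|_{H^s}.\tag{14}$$

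The energy forms are $a(u,v)=\langle(1+\mathcal L)u,v\rangle$ and $a_n(\mathbf u,\mathbf v)=\langle(1+\mathbf L_n)\mathbf u,\mathbf v\rangle_n$. We write $\|\mathbf u\|_{1,n}^2=a_n(\mathbf u,\mathbf u)$. Note that
$$\langle\mathbf L_n\mathbf u,\mathbf v\rangle_n=\frac1{2n^2}\sum_{i,j}w(x_i,x_j)(u_i-u_j)(v_i-v_j).$$

In the probabilistic estimates of Appendices A and B, the point $x_1$ is frozen at an arbitrary location, and $\|\cdot\|_{(p)}$ is the $L^p$ norm over $x_2,\dots,x_n$. All bounds are uniform in $x_1$, so they also hold unconditionally. Freezing $x_1$ will allow unbounded inputs in (8).

The rescaled Sobolev inequality states that every smooth tensor field $g$ satisfies
$$|g(y)|^2\le C\sum_{l=0}^dr^{2l-d}\int_{B(y,r)}|\nabla^lg|^2\,d\mu.\tag{15}$$
For $j\in\{0,1,2\}$ define
$$M_ju(x)=\sup_y\ \zeta(x,y)^{-d}\sum_{l=0}^{j+d}r^{(l-j)_+}|\nabla^lu(y)|.$$

**Lemma 1.** For smooth $u$ and $p\in\{2,q_*\}$,
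$$\|M_ju\|_{L^p}\le C\sum_{l=0}^{j+2d}r^{(l-j)_+}\|\nabla^lu\|_{L^p}.$$
In particular, for $u\in V$,
$$\|M_ju\|_{L^2}\le C\|u\|_{H^j},\qquad\|M_ju\|_{L^{q_*}}\le C\|u\|_{H^{j+1}}.\tag{16}$$

*Proof.* By Jensen's inequality, (15) also holds with exponent $p$ in place of $2$. Apply it to each $\nabla^lu$. For $z\in B(y,r)$ we have $r^{-d}\zeta(x,y)^{-dp}\le C\omega(x,z)$, because $dp\ge d+1$. Hence
$$M_ju(x)^p\le C\sum_{l\le j+2d}r^{p(l-j)_+}\int\omega(x,z)|\nabla^lu(z)|^p\,d\mu(z).$$
Integrating in $x$ gives the first claim. The second follows from (14) and $H^1\subset L^{q_*}$. ∎

**Lemma 2.** There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c\mid x_1)\le Ce^{-ck}$ on which the following hold.

(i) We have $\sup_x\int\omega(x,y)\,d\mu_n(y)\le C$, and $\|M_ju\|_{L^p(\mu_n)}\le C\|M_ju\|_{L^p}$ for $p\in\{2,q_*\}$. Consequently $\|\mathbf L_n\|_{\rm op}\le Cr^{-2}$ and $\|\mathbf J\|_{\rm op}\le C$.

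(ii) Suppose $\mathbf e\in\mathbb R^n$ satisfies $r\|(1+\mathbf L_n)\mathbf e\|_n\le\gamma$ and $|a_n(\mathbf e,\mathbf Pz)|\le\gamma\|z\|_{H^1}$ for all $z\in V$. Then $\|\mathbf e\|_{1,n}\le C\gamma$.

*Proof.* Fix $\delta\in(0,1/2)$ so small that $w(x,y)\ge cr^{-d-2}$ whenever $\operatorname{dist}(x,y)\le6\delta r$. Take a maximal $\delta r$-separated set $\{y_a\}$ and its Voronoi cells $Q_a$. There are at most $Cr^{-d}\le Cn$ cells, each of measure comparable to $r^d$. Let $\mathcal G$ be the event that every cell contains between $ck$ and $Ck$ samples. Chernoff's bound, a union bound and $k\ge C_0\log n$ give the stated probability.

By (12), $\omega(x,\cdot)$ and $M_ju$ vary by at most a constant factor on each cell. On $\mathcal G$ we have $\mu_n(Q_a)\le C\mu(Q_a)$. Together with (12) and (16), this proves (i).

For (ii), let $\bar e_a$ be the mean of $\mathbf e$ over the samples in $Q_a$. Write $a\sim b$ if $\operatorname{dist}(y_a,y_b)\le4\delta r$. Each cell has boundedly many neighbors. Jensen's inequality and the lower bound on $w$ give
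$$r^d\sum_{a\sim b}|\bar e_a-\bar e_b|^2+\frac1n\sum_a\sum_{x_i\in Q_a}|e_i-\bar e_a|^2\le Cr^2\langle\mathbf L_n\mathbf e,\mathbf e\rangle_n,$$
and also $r^d\sum_a\bar e_a^2\le C\|\mathbf e\|_n^2$.

Choose a Lipschitz partition of unity $\chi_a$, supported in the closed balls $B(y_a,2\delta r)$, with $|\nabla\chi_a|\le C/r$. Put $v=\sum_a\bar e_a\chi_a$. On $Q_a$,
$$|v-\bar e_a|+r|\nabla v|\le C\sum_{b\sim a}|\bar e_b-\bar e_a|.$$
Thus $\|v\|_{H^1}\le C\|\mathbf e\|_{1,n}$. The function $z=\Pi v$ satisfies $\|z\|_{H^1}\le\|v\|_{H^1}$ and $\|z-v\|\le r\|v\|_{H^1}$. For $x_i,x\in Q_a$,
$$|e_i-z(x_i)|\le|e_i-\bar e_a|+|\bar e_a-v(x)|+|v(x)-z(x)|+CrM_1z(x).$$
Square, average over $x\in Q_a$, and then average over $i$. This gives $\|\mathbf e-\mathbf Pz\|_n\le Cr\|\mathbf e\|_{1,n}$. Therefore
$$\|\mathbf e\|_{1,n}^2=a_n(\mathbf e,\mathbf Pz)+\langle(1+\mathbf L_n)\mathbf e,\mathbf e-\mathbf Pz\rangle_n\le C\gamma\|\mathbf e\|_{1,n}.\qquad∎$$

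Let $\mathcal L^\epsilon u(x)=\int w(x,y)(u(x)-u(y))\,d\mu(y)$. The next lemma is a version of the classical kernel expansion [21] that allows a discontinuous $\kappa$.

**Lemma 3.** For smooth $u$, $\mathcal L^\epsilon u\to\mathcal Lu$ uniformly as $r\to0$. Moreover,
$$|\langle(\mathcal L^\epsilon-\mathcal L)u,v\rangle|\le Cr^2\|u\|_{H^2}\|v\|_{H^2}\qquad(u,v\in V),\tag{17}$$
$$\langle(\mathcal L-\mathcal L^\epsilon)\phi_i,\phi_i\rangle\ge c\lambda_i^2r^2-C_ir^3\qquad(\lambda_i\ge\Lambda_0),\tag{18}$$
$$\int w(x,y)(u(x)-u(y))(v(x)-v(y))\,d\mu(y)=2(\rho\nabla u\cdot\nabla v)(x)+O(r\|u\|_{C^2}\|v\|_{C^2}).\tag{19}$$
Formula (19) also holds for the kernel $r^{d+2}w^2$, with $2$ replaced by $\int\kappa(|z|)^2z_1^2\,dz>0$.

*Proof.* Cover $\mathcal M$ by finitely many relatively compact coordinate balls with orthonormal frames. On each, $|\exp_x(y)-x|^2=y^\top Q(x,y)y$ for small $y\in\mathbb R^d$, where $Q$ is smooth and symmetric and $Q(x,0)=I$. The substitution $z=Q^{1/2}y$ gives, for a small fixed $\delta$, a smooth parametrization $\Theta(x,z)$ of $\{x'\in\mathcal M:|x'-x|<\delta\}$. It satisfies $|\Theta(x,z)-x|=|z|$, and $\partial_z\Theta(x,0)$ is an isometry.

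Let $\rho_x(z)$ be the density of $\mu$ in these coordinates, so that $\rho_x(0)=\rho(x)$. The region $|z|\ge\delta$ contributes less than any power of $r$ to the kernel integrals below. First-order Taylor expansion in $z$ gives (19) and its variant.

Next put $F(x,z)=(u(x)-u(\Theta(x,z)))\rho_x(z)$ and $\mathsf D=\sum_a\partial_{z_a}^2$. Expand $F$ in $z$. Since the kernel is radial, odd terms integrate to zero, and
$$\mathcal L^\epsilon u(x)=\mathsf DF(x,0)+c_\kappa r^2\,\mathsf D^2F(x,0)+O(r^3\|u\|_{C^5}),\qquad c_\kappa=\tfrac1{24}\int\kappa(|z|)z_1^4\,dz.$$
Integrating (19) shows that $\langle\mathcal L^\epsilon u,v\rangle\to\langle\mathcal Lu,v\rangle$. Hence $\mathsf DF(x,0)=\mathcal Lu(x)$, which gives the uniform convergence.

Comparing principal parts, $\mathsf D^2F(\cdot,0)$ equals $-\rho^{-1}\mathcal L^2u$ plus a differential operator of order at most three applied to $u$. So the left side of (18) is at least $r^2(c\lambda_i^2-C(1+\lambda_i)^{3/2})-C_ir^3$. This proves (18) for a large enough $\Lambda_0\ge1$.

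For (17), stop the expansion of $F$ at order three. The remainder is at most
$$C|z|^4\int_0^1\Big(|u(x)|+\sum_{l\le4}|\nabla^lu|(\Theta(x,sz))\Big)ds.$$
For small $\delta$, the maps $x\mapsto\Theta(x,sz)$ are $C^1$-close to the identity on each coordinate ball. They are therefore injective, with Jacobians bounded below. Minkowski's inequality now gives $\|Su\|\le Cr^2\|u\|_{H^4}$ for $S=\mathcal L^\epsilon-\mathcal L$.

On the finite-dimensional space $V$, the symmetric operator $\mathcal R\Pi S\mathcal R$ is similar to $\Pi S\mathcal R^2$. Its norm equals its spectral radius, and so is at most $Cr^2$. This is (17). ∎

We use Pinelis's inequality [17, Theorem 4.1] in the following form. For independent $Y_i$ in a separable Hilbert space and $p\ge2$, with an absolute constant $C$,
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_{(p)}\le C\sqrt p\,\Big(\sum_i\mathbb E|Y_i|^2\Big)^{1/2}+Cp\,\big\|\max_i|Y_i|\big\|_{(p)}.\tag{20}$$

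**Lemma 4.** Let $\varphi$ and $\Psi$ take values in a separable Hilbert space. Suppose $|\varphi(y)|\le g(y)$, $|\Psi(y,y')|\le g(y)\omega(y,y')$ and $\Psi(y,y)=0$. For $2\le p\le k$, the $(p)$-norms of $\int\varphi\,d(\mu_n-\mu)$ and $\iint\Psi\,d(\mu_n^{\otimes2}-\mu^{\otimes2})$ are at most
$$C\Big(\sqrt{p/n}\,\|g\|+(p/n)\sup g\Big).$$

*Proof.* The first bound is (20), since the frozen point contributes at most $2\sup g/n$.

For $I\subset\{2,\dots,n\}$ put $D_I(x)=n^{-1}\sum_{j\in I}\omega(x,x_j)$. From (20), (12) and $\omega\le r^{-d}$,
$$\sup_x\|D_I(x)\|_{(k)}\le C.\tag{21}$$
So the terms of the double sum that involve $x_1$ have $(p)$-norm at most $C\sup g/n$. The mean of the sum of the other terms differs from $\iint\Psi\,d\mu^{\otimes2}$ by at most $C\sup g/n$.

That sum equals four times the average, over all $I\subset\{2,\dots,n\}$, of
$$U_I=n^{-2}\sum_{i\in I}\sum_{j\in I'}\Psi(x_i,x_j),\qquad I'=\{2,\dots,n\}\setminus I.$$
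It therefore suffices to bound $U_I-\mathbb EU_I$.

Condition on $(x_j)_{j\in I'}$ and apply (20) to the sum over $i$. Its terms have norm at most $g(x_i)D_{I'}(x_i)/n$. By Minkowski's inequality and (21), $\|gD_{I'}\|$ has $(p)$-norm at most $C\|g\|$. Also $\|\max_{i\in I}D_{I'}(x_i)\|_{(k)}\le Cn^{1/k}\le C$. This gives the required bound for $U_I$ minus its conditional mean.

The conditional mean is $|I|n^{-2}\sum_{j\in I'}\int\Psi(y,x_j)\,d\mu(y)$. By (12) and Schur's test, the envelope $\int g(y)\omega(y,\cdot)\,d\mu(y)$ has $L^2$ norm at most $C\|g\|$ and supremum at most $C\sup g$. One more application of (20) finishes the proof. ∎

### B. Fluctuations of the Graph Energy

Define the symmetric forms
$$B_0(u,v)=\langle\mathbf Pu,\mathbf Pv\rangle_n-\langle u,v\rangle,\qquad B(u,v)=a_n(\mathbf Pu,\mathbf Pv)-a(u,v).$$
The following estimates are uniform over $V$, so they apply to functions that depend on the sample.

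**Lemma 5.** There are random variables $X\ge r$ and $Z\ge0$ such that
$$\|X\|_{(p)}\le C\big(r+\sqrt{p/k}\big),\qquad\|Z\|_{(p)}\le C\sqrt{p\vartheta/n}\qquad(q\le p\le k),\tag{22}$$
and such that on $\mathcal G$, for all $u,v\in V$,
$$|B_0(u,v)|\le CX\|u\|\|v\|_{H^1},\qquad|B(u,v)|\le CX\|u\|_{H^1}\|v\|_{H^2},\tag{23}$$
$$|B_0(u,v)|\le C(rX+Z)\|u\|_{H^1}\|v\|_{H^1},\qquad|B(u,v)|\le C(rX+Z)\|u\|_{H^2}\|v\|_{H^2},\tag{24}$$
$$r\|(1+\mathbf L_n)\mathbf Pu\|_n\le CX\|u\|_{H^2}.\tag{25}$$

*Proof.* **Step 1: local norms.** For $x\in\mathcal M$, give $H^d$ the Hilbert norm
$$|g|_x^2=\sum_{l=0}^dr^{2l-d}\int\zeta(x,y)^{-4d-6}|\nabla^lg(y)|^2\,d\mu(y).$$
By (15), $|g(y)|\le C\zeta(x,y)^{2d+3}|g|_x$.

Regard $\nabla u(x)$ as a vector in $\mathbb R^{\mathsf N}$, with components $\partial_au(x)$, and set
$$u^x(y)=u(y)-u(x)-\nabla u(x)\cdot(y-x).$$
This function and its gradient vanish at $x$. For $2\le l\le d+2$ it satisfies $|\nabla^lu^x(y)|\le|\nabla^lu(y)|+C|\nabla u(x)|$. Integrating along a minimizing geodesic handles $l=0,1$, and we obtain
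$$r^l|\nabla^lu^x(y)|\le Cr^2\zeta(x,y)^{d+2}M_2u(x)\qquad(0\le l\le d).\tag{26}$$
In the same way, $u-u(x)$ satisfies (26) with $rM_1u$ in place of $r^2M_2u$, and $u$ satisfies it with $M_0u$. By (12),
$$|u|_x\le CM_0u(x),\qquad|u-u(x)|_x\le CrM_1u(x),\qquad|u^x|_x\le Cr^2M_2u(x).\tag{27}$$

**Step 2: the variable $X$.** Let $\eta(x,y)=\mathbf 1\{x\in B(y,r)\}/\mu(B(y,r))$, so that $\int\eta(x,y)\,d\mu(x)=1$. Define random bilinear forms on $(H^d,|\cdot|_x)$ by
$$\mathfrak b_x^0(g,\tilde g)=\int\eta(x,y)g(y)\tilde g(y)\,d(\mu_n-\mu)(y),$$
$$\mathfrak b_x^1(g,\tilde g)=\frac{r^2}2\iint\eta(x,y)w(y,y')(g(y)-g(y'))(\tilde g(y)-\tilde g(y'))\,d(\mu_n^{\otimes2}-\mu^{\otimes2}).$$
Let $\xi(x)$ be the sum of their operator norms. The integrands are forms of rank at most one. By Step 1 and (12), their Hilbert–Schmidt norms are at most $C\eta(x,y)$ and $C\eta(x,y)\omega(y,y')$. Lemma 4 with $g=C\eta(x,\cdot)$ gives $\|\xi(x)\|_{(p)}\le C\sqrt{p/k}$.

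Let $\iota=(\iota^a)$ be the inclusion of $\mathcal M$ in $\mathbb R^{\mathsf N}$, and put $b(x)=\int w(x,y)(y-x)\,d\mu_n(y)$. The $j$th summand of $rb(x_i)$ has norm at most $C\omega(x_i,x_j)/n$. Condition on $x_i$ as well as $x_1$. The frozen summands contribute at most $C/k$. The others have total mean of norm at most $r|\mathcal L^\epsilon\iota(x_i)|\le Cr$, by Lemma 3. Thus (20) gives $\|rb(x_i)\|_{(p)}\le C(r+\sqrt{p/k})$.

By Jensen's inequality and Fubini's theorem, (22) holds for
$$X=r+\|\xi\|_{L^q}+r\|b\|_{L^q(\mu_n)}.$$

**Step 3: the variable $Z$.** Let $A$ be one of the finitely many fields
$$A_0(x)=\mathfrak b_x^0(1,1),\qquad A_{ab}(x)=r^{-2}\mathfrak b_x^1(\iota^a,\iota^b).$$
The Green function of the Laplace–Beltrami operator gives, for smooth $F$,
$$F(x)=\bar F+\int\Gamma(x,z)\cdot\nabla F(z)\,d\mu(z),\qquad|\Gamma(x,z)|\le C\operatorname{dist}(x,z)^{1-d},$$
where $\bar F$ is the volume average of $F$. See [20, Theorem 4.13]; the case $d=1$ is elementary. Set
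$$\tilde A(z)=\int A(x)\Gamma(x,z)\,d\mu(x),\qquad Z=\sum_A\Big(\Big|\int A\,d\mu\Big|+\|\tilde A\|_{L^q}\Big).$$
Then
$$\Big|\int AF\,d\mu\Big|\le CZ\,\big\||F|+|\nabla F|\big\|_{L^{q'}}.\tag{28}$$

Lemma 4 applies to $\int A\,d\mu$ with $g=C$. It applies to $\tilde A(z)$ with
$$g(y)=C\int\eta(x,y)\operatorname{dist}(x,z)^{1-d}\,d\mu(x)\le C(r+\operatorname{dist}(y,z))^{1-d}.$$
Here $\|g\|^2\le C\vartheta$ and $\sup g\le Cr^{1-d}$. By (13), $pr^{1-d}/n=pr/k\le r\sqrt{p/k}\le\sqrt{p\vartheta/n}$. This proves (22) for $Z$.

**Step 4: the forms.** Put $B_1(u,v)=\langle\mathbf L_n\mathbf Pu,\mathbf Pv\rangle_n-\langle\mathcal L^\epsilon u,v\rangle$. Then
$$B_j(u,v)=r^{-2j}\int\mathfrak b_x^j(u,v)\,d\mu(x)\qquad(j=0,1).$$
The form $\mathfrak b_x^1$ vanishes if either argument is constant. So (27) gives $r^{-2j}|\mathfrak b_x^j(u,v)|\le C(\xi\,M_ju\,M_jv)(x)$. Hölder's inequality with exponents $q,2,q_*$ and (16) yield
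$$|B_j(u,v)|\le CX\|u\|_{H^j}\|v\|_{H^{j+1}}.\tag{29}$$

For the finer bound, let $N_j=M_{j+1}u\,M_jv+M_ju\,M_{j+1}v$. By (16), $\|N_j\|_{L^{q'}}\le C\|u\|_{H^{j+1}}\|v\|_{H^{j+1}}$. Bilinearity gives
$$\mathfrak b_x^0(u,v)-(A_0uv)(x)=\mathfrak b_x^0(u-u(x),v)+\mathfrak b_x^0(u(x),v-v(x)),$$
$$r^{-2}\mathfrak b_x^1(u,v)-\sum_{a,b}(A_{ab}\,\partial_au\,\partial_bv)(x)=r^{-2}\mathfrak b_x^1(u^x,v-v(x))+r^{-2}\mathfrak b_x^1\big(\nabla u(x)\cdot(\iota-x),v^x\big).$$
By (27), applied also to $\iota^a$, the right sides are at most $Cr\xi N_0$ and $Cr\xi N_1$ in absolute value.

For the subtracted terms we use (28). We have $|F|+|\nabla F|\le CN_0$ for $F=uv$, and $|F|+|\nabla F|\le CN_1$ for $F=\partial_au\,\partial_bv$. Hence
$$|B_j(u,v)|\le C(rX+Z)\|u\|_{H^{j+1}}\|v\|_{H^{j+1}}.\tag{30}$$

Finally, $B(u,v)=B_0(u,v)+B_1(u,v)+\langle(\mathcal L^\epsilon-\mathcal L)u,v\rangle$. By (17) and (14), the last term is at most $Cr^2\|u\|_{H^2}\|v\|_{H^2}\le Cr\|u\|_{H^1}\|v\|_{H^2}$ in absolute value. Since $r\le X$, (29) and (30) give (23) and (24).

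**Step 5: the strong bound.** We have
$$[\mathbf L_n\mathbf Pu]_i=-\nabla u(x_i)\cdot b(x_i)-\int w(x_i,y)u^{x_i}(y)\,d\mu_n(y).$$
On $\mathcal G$ the integral is at most $CM_2u(x_i)$ in absolute value, by (26), (12) and Lemma 2(i). Thus
$$\|(1+\mathbf L_n)\mathbf Pu\|_n\le\|b\|_{L^q(\mu_n)}\|M_1u\|_{L^{q_*}(\mu_n)}+C\|M_2u\|_{L^2(\mu_n)}.$$
Lemma 2(i) and (16) give (25). ∎

### C. Proof of Proposition 1

**The operator bound.** Let $\mathbf W=\mathbf R_n-\mathbf J\mathcal R\mathbf J^*$ and work on $\mathcal G$. Given $\mathbf f$ with $\|\mathbf f\|_n=1$, put
$$u=\mathcal R\mathbf J^*\mathbf f\in V,\qquad\mathbf e=\mathbf W\mathbf f=\mathbf R_n\mathbf f-\mathbf Pu.$$
Then $\|u\|_{H^2}=\|\mathbf J^*\mathbf f\|\le C$. For $z\in V$ we have $a(u,z)=\langle\mathbf f,\mathbf Pz\rangle_n=a_n(\mathbf R_n\mathbf f,\mathbf Pz)$. Therefore
$$a_n(\mathbf e,\mathbf Pz)=-B(u,z),\qquad(1+\mathbf L_n)\mathbf e=\mathbf f-(1+\mathbf L_n)\mathbf Pu.$$
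By (23), (25) and Lemma 2(ii), $\|\mathbf e\|_{1,n}\le CX$. Taking $z=u$ gives the identity
$$\langle\mathbf f,\mathbf W\mathbf f\rangle_n=a_n(\mathbf e+\mathbf Pu,\mathbf e)=\|\mathbf e\|_{1,n}^2-B(u,u).$$
Since $\mathbf W$ is symmetric and $r\le X$, (24) yields
$$\|\mathbf W\|_{\rm op}\le C(X^2+Z)\quad\text{on }\mathcal G.\tag{31}$$

Apply Markov's inequality to (22) with $p=\max(t,q)$, and use (13). If $c_0$ is small, then with probability at least $1-Ce^{-t}$,
$$\mathcal G\text{ holds and }X^2+Z\le C\Delta_n(t).\tag{32}$$
This proves (7).

**Square-integrable inputs.** Write $\mathbf T=\mathbf R_n\mathbf P-\mathbf P\mathcal R$. Then
$$\mathbf Tf=\mathbf W\mathbf Pf+\mathbf J\mathcal Sf-\mathbf P(1-\Pi)\mathcal Rf,\tag{33}$$
where
$$\mathcal Sf=\mathcal R(\mathbf J^*\mathbf Pf-\Pi f)=\int f(x)G_x\,d(\mu_n-\mu)(x),\qquad G_x=\sum_{\phi_j\in V}\tau_j\phi_j(x)\phi_j.$$
Summing (3) over dyadic ranges gives $\|G_x\|^2\le\sum_{\phi_j\in V}\tau_j\phi_j(x)^2\le C\vartheta$. Hence $\mathbb E\|\mathcal Sf\|^2\le C\vartheta\|f\|^2/n$.

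Since $\|\mathbf Pg\|_{\rm ms}=\|g\|$ for every $g$, the last term of (33) has $\|\cdot\|_{\rm ms}$-norm at most $\epsilon\|f\|$. For the first term, exchangeability gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathbf W\mathbf Pf\|_n^2\big]\le\mathbb E\Big[f(x_1)^2\,\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathbf W\|_{\rm op}^2\mid x_1\big]\Big]\le C\Delta_n^2\|f\|^2.$$
Here we used (31), and (22) with $p=q\ge4$.

Off $\mathcal G$ we use only $\|\mathbf R_n\|_{\rm op}\le1$ and exchangeability:
$$\mathbb E\big[\mathbf 1_{\mathcal G^c}\|\mathbf Tf\|_n^2\big]\le2\,\mathbb E\big[\mathbf 1_{\mathcal G^c}\big(f(x_1)^2+(\mathcal Rf)(x_1)^2\big)\big]\le Ce^{-ck}\|f\|^2.$$
As $e^{-ck}\le Ck^{-2}$, and $\|\mathbf J\|_{\rm op}\le C$ on $\mathcal G$, these bounds prove (8). ∎

We also need a version with exponential tails.

**Lemma 6.** Let $g\in L^\infty(\mu)$ and $m=\lfloor d/4\rfloor+1$. With probability at least $1-Ce^{-t}$,
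$$\|\mathbf Tg\|_n\le C\Delta_n(t)\|g\|_\infty,\qquad\|\mathbf T\mathcal R^m\|_{\rm op}\le C\Delta_n(t).$$

*Proof.* Work on the event (32) and use (33). Lemma 4 and Markov's inequality give $\|\mathcal Sg\|\le C\sqrt{t\vartheta/n}\,\|g\|_\infty$ outside an event of probability $e^{-t}$. For the last term of (33), write
$$(1-\Pi)\mathcal Rg=(1-e^{-\epsilon\mathcal L})\mathcal Rg+z,\qquad z=(e^{-\epsilon\mathcal L}-\Pi)\mathcal Rg.$$
By the maximum principle, $e^{-s\mathcal L}$ and $\mathcal R$ are contractions on $L^\infty$. So the first summand is bounded by $\epsilon\|\mathcal L\mathcal Rg\|_\infty\le2\epsilon\|g\|_\infty$. The spectral theorem gives $\|z\|_{H^l}\le C_lr^{2-l}\|g\|$ for every $l\ge0$. Lemmas 1 and 2(i) then give $\|\mathbf Pz\|_n\le C\|M_0z\|\le C\epsilon\|g\|$. This proves the first bound.

By (3) and $m>d/4$, we have $(\mathcal R^mf)(x)=\langle K_x,f\rangle$ for functions $K_x$ with $\sup_x\|K_x\|\le C$. Thus $\|\mathbf P\mathcal R^m\|_{\rm op}\le C$ for every sample. By (33),
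$$\mathbf T\mathcal R^m=\mathbf W\mathbf P\mathcal R^m+\mathbf J\int G_x\otimes K_x\,d(\mu_n-\mu)(x)-\mathbf P\mathcal R^m(1-\Pi)\mathcal R.$$
The first and last terms have norm at most $C\Delta_n(t)$. Lemma 4 in the Hilbert–Schmidt norm, with envelope $C\sqrt\vartheta$, bounds the middle term with the required probability. ∎

### D. Proof of Proposition 2

Work on the event (32). The operators $\mathbf J\mathcal R\mathbf J^*$ and $\mathcal R^{1/2}\mathbf J^*\mathbf J\mathcal R^{1/2}$ have the same nonzero eigenvalues, with multiplicity. The first bound in (24) says that
$$\|\mathcal R^{1/2}\mathbf J^*\mathbf J\mathcal R^{1/2}-\mathcal R\Pi\|_{\rm op}\le C(rX+Z).$$
Also $\|\mathcal R-\mathcal R\Pi\|_{\rm op}\le\epsilon$. These bounds, (31) and the min–max principle give (9).

Let $\gamma$ be the right side of (9). If $\gamma>\theta_i/2$, the eigenvector bound follows from $\|\mathbf P\phi_i\|_n\le\|\phi_i\|_\infty$. Otherwise $|(1+\lambda_{j,n})^{-1}-\tau_i|\ge\theta_i/2$ whenever $\lambda_j\ne\lambda_i$. The distance in question is then at most
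$$\frac2{\theta_i}\|(\mathbf R_n-\tau_i)\mathbf P\phi_i\|_n=\frac2{\theta_i}\|\mathbf T\phi_i\|_n,$$
and Lemma 6 applies. ∎

### E. Proof of Theorem 1

We use the theorem of Potapov and Sukochev [18], in the commutator form stated in [19]. Let $1<p<\infty$, let $H$ be bounded and self-adjoint, let $Y$ be bounded, and let $\psi$ be Lipschitz. Then, in the Schatten norm,
$$\|\psi(H)Y-Y\psi(H)\|_{S_p}\le C_p\operatorname{Lip}(\psi)\|HY-YH\|_{S_p}.\tag{34}$$

**Lemma 7.** Let $0\le A\le1$ be self-adjoint on a separable Hilbert space $\mathcal K$, and let $Y:L^2(\mu)\to\mathcal K$ be bounded. Let $\psi$ be Lipschitz on $[0,1]$, with $|\psi'(\tau)|\le\tau^\nu$ almost everywhere for some $\nu>0$. Then
$$\|\psi(A)Y-Y\psi(\mathcal R)\|_{\rm op}\le C_\nu\|AY-Y\mathcal R\|_{\rm op}.$$

*Proof.* Put $\gamma=\|AY-Y\mathcal R\|_{\rm op}$. Write $\psi=\psi(0)+\sum_{j\ge0}\psi_j$, where $\psi_j(0)=0$ and $\psi_j'=\psi'\mathbf 1_{(2^{-j-1},2^{-j}]}$. Then $\psi_j$ vanishes on $[0,2^{-j-1}]$, is $2^{-j\nu}$-Lipschitz, and is bounded by $2^{-j\nu-j-1}$.

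Let $E_j$ be the spectral projection of $\mathcal R$ on $(2^{-j-2},1]$. Its rank is at most $C2^{jd/2}$, by (3). Apply (34) to $H=A\oplus\mathcal R$ and the operator whose only nonzero block is $YE_j$. This gives
$$\|(\psi_j(A)Y-Y\psi_j(\mathcal R))E_j\|_{\rm op}\le C_p2^{-j\nu}2^{jd/(2p)}\gamma.$$

On the complementary subspace,
$$(\psi_j(A)Y-Y\psi_j(\mathcal R))(1-E_j)=\psi_j(A)Y_j,\qquad Y_j=\mathbf 1_{[2^{-j-1},1]}(A)\,Y(1-E_j).$$
The two spectral ranges are separated, so
$$2^{-j-1}\|Y_j\|_{\rm op}\le\|AY_j\|_{\rm op}\le\gamma+\|Y_j\mathcal R\|_{\rm op}\le\gamma+2^{-j-2}\|Y_j\|_{\rm op}.$$
Hence $\|\psi_j(A)Y_j\|_{\rm op}\le2^{1-j\nu}\gamma$. Choose $p>\max(1,d/(2\nu))$ and sum over $j$. ∎

In what follows, $\psi(\tau)=h(1/\tau-1)$. Then $h(\mathbf L_n)=\psi(\mathbf R_n)$ and $h(\mathcal L)=\psi(\mathcal R)$.

**Part (a).** Let $\mathcal K$ be the Hilbert space of $\mathbb R^n$-valued functions of the sample, with norm $\|\cdot\|_{\rm ms}$. The map $\mathbf P:L^2(\mu)\to\mathcal K$ is an isometry. Multiplication by $\mathbf R_n$ is a self-adjoint operator on $\mathcal K$ with spectrum in $[0,1]$, and its functional calculus acts sample by sample.

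In this setting (8) states that $\|\mathbf R_n\mathbf P-\mathbf P\mathcal R\|_{\rm op}\le C\Delta_n$. Since $|\psi'(\tau)|\le A_h\tau^{\beta-2}$, Lemma 7 gives (a).

**Part (b).** Write $f=\mathcal R^{s/2}g$, so that $\|g\|=\|f\|_{H^s}$. Put $\tilde\psi(\tau)=\tau^{s/2}\psi(\tau)$. Then
$$\mathbf e_n(h,f)=h(\mathbf L_n)\big(\mathbf P\mathcal R^{s/2}-\mathbf R_n^{s/2}\mathbf P\big)g+\big(\tilde\psi(\mathbf R_n)\mathbf P-\mathbf P\tilde\psi(\mathcal R)\big)g.$$
We have $|\tilde\psi'(\tau)|\le CA_h\tau^{s/2-2}$ and $s/2>2$. Lemma 7 therefore applies to both $\tau^{s/2}$ and $\tilde\psi$, as in (a).

**Part (c).** Subtracting a constant from $h$ does not change $\mathbf e_n(h,f)$, so assume $\psi(0)=0$. Take $m$ as in Lemma 6, and put $\hat\psi(\tau)=\tau^{-m}\psi(\tau)$ and $Y=\mathbf P\mathcal R^m$. Then $|\hat\psi|\le A_h$ and $|\hat\psi'(\tau)|\le CA_h\tau^{\beta-2-m}$, where $\beta-2-m>0$. Telescoping gives
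$$\mathbf e_n(h,f)=\hat\psi(\mathbf R_n)\sum_{l=0}^{m-1}\mathbf R_n^{m-1-l}\,\mathbf T\mathcal R^lf+\big(\hat\psi(\mathbf R_n)Y-Y\hat\psi(\mathcal R)\big)f.$$

Lemma 6 bounds the first term, because $\|\mathcal R^lf\|_\infty\le\|f\|_\infty$. For the second, apply Lemma 7 to each sample with $\mathcal K=\mathbb R^n$, and note that $\mathbf R_nY-Y\mathcal R=\mathbf T\mathcal R^m$. The events supplied by Lemma 6 do not depend on $h$. ∎

### F. Proof of Theorem 2

Write $\phi=\phi_i$, $\lambda=\lambda_i$, $\tau=\tau_i$ and $\mathbf y=(\mathbf L_n-\lambda)\mathbf P\phi$. Constants with subscript $i$ may depend on $i$ and $h$.

**Part (a).** For $x\ge0$ let
$$\varphi(x)=\frac{(1+\lambda)(x-\lambda)}{1+x}=(x-\lambda)-\frac{(x-\lambda)^2}{1+x}.$$
This function is bounded, satisfies $\varphi'(\lambda)=1$, and is bounded away from zero outside each neighborhood of $\lambda$. Hence
$$|h(x)-h(\lambda)-h'(\lambda)\varphi(x)|\le C_i\varphi(x)^2\qquad(x\ge0).$$
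Also $\varphi(\mathbf L_n)\mathbf P\phi=-(1+\lambda)^2\mathbf T\phi$. By the Cauchy–Schwarz inequality, the spectral theorem and (8),
$$\|\mathbf e_n(h,\phi)\|_{\rm ms}\ge|\mathbb E\langle\mathbf P\phi,\mathbf e_n(h,\phi)\rangle_n|\ge|h'(\lambda)|\,|\mathbb E\langle\mathbf P\phi,\varphi(\mathbf L_n)\mathbf P\phi\rangle_n|-C_i\Delta_n^2.\tag{35}$$
Since $\ell/n=\ell r^d/k$, we have $\Delta_n^2=o(\epsilon+1/k)$.

The second expression for $\varphi$ gives
$$-\mathbb E\langle\mathbf P\phi,\varphi(\mathbf L_n)\mathbf P\phi\rangle_n=\Big(\lambda-\frac{n-1}n\langle\mathcal L^\epsilon\phi,\phi\rangle\Big)+\mathbb E\langle\mathbf y,\mathbf R_n\mathbf y\rangle_n.\tag{36}$$
By (18) and $\mathcal L^\epsilon\ge0$, the first term is at least $c\lambda^2\epsilon$ for large $n$. By Lemma 2(i), the second is at least $cr^2\,\mathbb E[\mathbf 1_{\mathcal G}\|\mathbf y\|_n^2]=cr^2\,\mathbb E[\mathbf 1_{\mathcal G}y_1^2]$.

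Conditioning on $x_1$,
$$\mathbb Ey_1^2\ge\mathbb E\operatorname{Var}(y_1\mid x_1)=\frac{n-1}{n^2}\Big(\iint w(x,x')^2(\phi(x)-\phi(x'))^2\,d\mu^{\otimes2}-\|\mathcal L^\epsilon\phi\|^2\Big).$$
The variant of (19), together with $\int\rho|\nabla\phi|^2d\mu=\lambda$, shows that $r^2\mathbb Ey_1^2\ge c\lambda/k$ for large $n$.

To discard $\mathcal G^c$, note that $r|y_1|\le C_i(1+D_{\{2,\dots,n\}}(x_1))$. This has a bounded fourth moment by (21), so $r^2\mathbb E[\mathbf 1_{\mathcal G^c}y_1^2]\le C_ie^{-ck}=o(1/k)$.

Thus (36) is at least $c(\lambda^2\epsilon+\lambda/k)$ for large $n$. If $h'(\lambda)\ne0$, (35) gives (11). Otherwise (11) is trivial.

**Part (b).** The upper bound is Theorem 1(a). For the lower bound, the ratio $|e^{-x}-e^{-\lambda}|/|(1+x)^{-1}-\tau|$ extends to a positive continuous function on $[0,\infty]$. Combining this with (a),
$$\|\mathbf e_n(h,\phi)\|_{\rm ms}\ge c_i\big(\|\mathbf T\phi\|_{\rm ms}+\epsilon+1/k\big).\tag{37}$$
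This proves the claim when $\epsilon+1/k\ge\sqrt{\ell/n}$. For $d\ge3$ that is always the case, because $\epsilon+1/k\ge n^{-2/(d+2)}$.

It remains to treat $d\le2$ with $\epsilon+1/k<\sqrt{\ell/n}$. For large $n$ we then have $r\le n^{-1/5}$, $k\ge n^{2/5}$ and $\phi\in V$.

*Step 1: reduction to a quadratic statistic.* For $g,z\in V$,
$$(1+\mathbf L_n)\mathbf Tg=\mathbf Pg-(1+\mathbf L_n)\mathbf P\mathcal Rg,\qquad a_n(\mathbf Tg,\mathbf Pz)=B_0(g,z)-B(\mathcal Rg,z).$$
So (23), (25) and Lemma 2 give $\|\mathbf Tg\|_{1,n}\le CX\|g\|$ on $\mathcal G$. Since $(1+\mathbf L_n)\mathbf T\phi=-\tau\mathbf y$,
$$\langle\mathbf T\phi,\mathbf Pg\rangle_n=a_n(\mathbf T\phi,\mathbf P\mathcal Rg+\mathbf Tg)=-\tau\langle\mathcal R\mathbf J^*\mathbf y,g\rangle+a_n(\mathbf T\phi,\mathbf Tg).$$
Taking the supremum over unit vectors $g\in V$ yields $\tau\|\mathcal R\mathbf J^*\mathbf y\|\le C(\|\mathbf T\phi\|_n+X^2)$ on $\mathcal G$.

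For every sample, $\|\mathcal R\mathbf J^*\mathbf y\|\le\sup_x\|G_x\|\max_j|y_j|\le C_in^C$. Moreover $\mathbb P(\mathcal G^c)\le Ce^{-cn^{2/5}}$. By (22),
$$\big(\mathbb E\|\mathcal R\mathbf J^*\mathbf y\|^2\big)^{1/2}\le C_i\big(\|\mathbf T\phi\|_{\rm ms}+\epsilon+1/k\big).$$
In view of (37), it suffices to show that $\mathbb E\|\mathcal R\mathbf J^*\mathbf y\|^2\ge c_i\ell/n$.

*Step 2: variances.* We have $\|\mathcal R\mathbf J^*\mathbf y\|^2=\sum_{\phi_j\in V}\tau_j^2U_j^2$, where $U_j=\langle\mathbf y,\mathbf P\phi_j\rangle_n$. Up to an additive constant, $\mathbb E[U_j\mid x_1]=H_j(x_1)/n$, where
$$H_j(x)=\frac{n-1}n\int w(x,x')(\phi(x)-\phi(x'))(\phi_j(x)-\phi_j(x'))\,d\mu(x')-\lambda\phi(x)\phi_j(x).$$
The variance of a function of independent variables is at least the sum of the variances of its conditional means given each variable. Hence $\mathbb EU_j^2\ge\operatorname{Var}_\mu(H_j)/n$.

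Let $\mathcal Dg=2\rho\nabla\phi\cdot\nabla g-\lambda\phi g$. Since $H^4\subset C^2$ for $d\le2$, (19) gives
$$\|H_j-\mathcal D\phi_j\|_\infty\le C_in^{-1/5}(1+\lambda_j)^2.$$
Also $\int\mathcal D\phi_j\,d\mu=0$ for $j\ne i$. Keep only the indices with $1+\lambda_j\le n^{1/10}$, of which there are at most $Cn^{1/10}$. This gives
$$n\,\mathbb E\|\mathcal R\mathbf J^*\mathbf y\|^2\ge\frac12\sum_{j\ne i,\ 1+\lambda_j\le n^{1/10}}\tau_j^2\|\mathcal D\phi_j\|^2-C_in^{-1/10}.\tag{38}$$

*Step 3: the spectral sum.* Choose a coordinate ball on which $|\nabla\phi|$ is bounded below. For small $s$, place in it at least $c_is^{-d}$ disjointly supported copies $g$ of a fixed smooth bump, scaled to diameter $s$ and normalized in $L^2(\mu)$. The principal part of $\mathcal D^*$ is $-2\rho\nabla\phi\cdot\nabla$. So each copy satisfies $\|\mathcal D^*g\|\ge c_i/s$ and $\|\mathcal D^*g\|_{H^1}\le C_i/s^2$.

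Take $s$ to be a sufficiently large multiple of $\Lambda^{-1/2}$. For large $\Lambda$, Bessel's inequality gives
$$\sum_{1+\lambda_j\le\Lambda}\|\mathcal D\phi_j\|^2\ge\sum_g\sum_{1+\lambda_j\le\Lambda}\langle\phi_j,\mathcal D^*g\rangle^2\ge\sum_g\Big(\|\mathcal D^*g\|^2-\frac{\|\mathcal D^*g\|_{H^1}^2}\Lambda\Big)\ge c_i\Lambda^{d/2+1}.$$
For $\Lambda$ above some $\Lambda_i$, the bound persists with the index $i$ removed and a smaller $c_i$.

Since $\tau_j^2=\int_{1+\lambda_j}^\infty2\Lambda^{-3}d\Lambda$, the sum in (38) is at least
$$c_i\int_{\Lambda_i}^{n^{1/10}}\Lambda^{d/2-2}\,d\Lambda.$$
For large $n$ this is at least $c_i$ if $d=1$, and at least $c_i\log n\ge c_i\ell$ if $d=2$. ∎

### G. Proof of Theorem 3 and Corollary 1

We use the layerwise recursion of [1]. Let $f_l^p$ and $\mathbf x_l^p$ be the manifold and graph features. Set
$$m_l=\max_p\|f_l^p\|,\qquad e_l=\max_p\|\mathbf x_l^p-\mathbf Pf_l^p\|_{\rm ms}.$$
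Sampling commutes with $\sigma$, the map $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$, and every filter is a contraction. The features $f_{l-1}^q$ are deterministic, so Theorem 1(a) applies to them. Hence
$$m_l\le F_{l-1}m_{l-1},\qquad e_l\le F_{l-1}\big(e_{l-1}+CA_h\Delta_nm_{l-1}\big).$$
Starting from $e_0=0$ and $m_0=\|f\|$, induction gives $e_L\le CLF^{L-1}A_h\Delta_n\|f\|$. This proves Theorem 3.

The entries of the error vector on the larger graph are exchangeable. Restricting it to the first $n_1$ nodes therefore leaves its $\|\cdot\|_{\rm ms}$-norm unchanged. Corollary 1 follows by comparing both outputs with $\mathbf P_{n_1}\Phi(\mathbf H,\mathcal L,f)$. ∎
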